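# A Square-Root Law for the Randomized Exchange Algorithm for Optimal Approximate Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iteration of the randomized exchange algorithm (REX) makes $L$ passes through the support of the current design, all in the same random order. We ask whether reusing this order matters. For well-conditioned $D$-optimal design problems whose support is large relative to $L$, we prove that an iteration near the optimum reduces the loss by a factor of only $\sqrt L$, up to logarithmic factors. If the same exchanges are performed with a fresh order in each pass, the reduction is exponential in $L$. For a model with $m$ parameters, this one-line change raises the gain per iteration from about $\frac12\log_{10}m$ digits to at least a constant multiple of $m$ digits. We prove a similar separation for every non-degenerate problem with a saturated optimal design and sufficiently many parameters.

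**Keywords:** optimal approximate design of experiments, $D$-optimality, exchange algorithm, rate of convergence, random reshuffling

## 1 Introduction

This paper studies the order in which the algorithm REX of Harman, Filová and Richtárik [1] exchanges weights between design points.

Consider a linear regression model with design space $\mathfrak X=\{1,\dots,n\}$ and regressors $f(1),\dots,f(n)$ that span $\mathbb R^m$, $m\ge2$. A design is a probability vector $w$ on $\mathfrak X$. Its information matrix and variance function are
$$M(w)=\sum_k w_kf(k)f'(k),\qquad d_k(w)=f'(k)M^{-1}(w)f(k),$$
the latter defined for regular designs, that is, for non-singular $M(w)$. A $D$-optimal design $w^*$ maximizes $\det M(w)$. It is characterized by $d_k(w^*)\le m$ for all $k$, with equality on its support.

We measure the error of a design by the *loss*
$$\lambda(w)=\log\det M(w^*)-\log\det M(w).$$
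The $D$-efficiency of $w$ is $\mathrm{eff}=e^{-\lambda(w)/m}$. Near the optimum, dividing the loss by ten therefore adds one digit to the log-efficiency $-\log_{10}(1-\mathrm{eff})$ reported in [1].

### 1.1 Exchange methods for optimal designs

An *exchange* between two points redistributes their joint weight so that $\det M(w)$ is maximized. Böhning's method [2] repeatedly pairs a support point of least variance with a design point of greatest variance.

Each iteration of REX begins with one such step, the leading Böhning exchange (LBE). It then draws a random order $k_1,k_2,\dots$ of the support and an independent random order of the $\min(\lceil\gamma m\rceil,n)$ points of greatest variance. We call the latter points *pivots*. For each pivot $l$ in turn, REX makes a *pass*, consisting of the exchanges $(k_1,l),(k_2,l),\dots$. If the LBE was nullifying, meaning that it set a weight to zero, only nullifying exchanges are accepted. The computations in [1] use $\gamma=4$. The multi-response algorithm mREX [3] keeps the same double loop.

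Convergence of REX is proved in [1], without a rate. Local linear convergence is known for related methods, such as the vertex direction method with away steps [4]. We know of no earlier analysis of how much the double loop achieves as its size grows.

### 1.2 Summary of contributions

Section 2 describes the final phase of REX, in which the optimal support has been identified.

Section 3 contains the main result, Theorem 1. It bounds the reduction of the loss in one iteration from both sides, and the bounds match up to powers of a condition number and a logarithm. They hold from every design in the final phase, so they describe the actual run of the algorithm. Theorem 2 shows that reshuffling before each pass gives an exponential reduction.

Section 4 treats saturated designs and gives models that satisfy the assumptions of Theorem 1. The proofs of the theorems are in the Appendix.

## 2 The final phase of the algorithm

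Let $\mathfrak X^*=\operatorname{supp}(w^*)$ have $K$ points. We assume throughout that the problem is *non-degenerate*: the matrices $f(k)f'(k)$, $k\in\mathfrak X^*$, are linearly independent, and $d_k(w^*)<m$ for $k\notin\mathfrak X^*$. Then $w^*$ is unique and $m\le K\le m^2$.

For $k,l\in\mathfrak X^*$, put
$$u_k=m^{-1/2}M^{-1/2}(w^*)f(k),\qquad Q_{kl}=(u_k'u_l)^2 .$$
The $u_k$ are unit vectors, and $m^2Q$ is the Hessian of the loss at $w^*$. Write $|\cdot|$ for the Euclidean norm. On $V=\{x\in\mathbb R^K:\mathbf 1'x=0\}$, put $\|x\|^2=x'Qx$. The *condition number* is the least $\kappa\ge1$ such that
$$\kappa^{-1}|x|^2\le\|x\|^2\le\kappa|x|^2\qquad(x\in V).$$
Finally, let $L=\min(\lceil\gamma m\rceil,K)$.

We compare REX with the following variant. Both are run without a stopping rule.

> **Algorithm 1: one iteration of reshuffled REX (RREX).**
> 1. Perform the LBE, and select and order the pivots as in REX.
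> 2. For each pivot $l$, draw a **new** uniform random order $k_1,k_2,\dots$ of the support found in step 1. Perform the exchanges $(k_1,l),(k_2,l),\dots$, with the same acceptance rule as in REX.

**Lemma 1.** *Let $\delta>0$ be sufficiently small. Started from a regular design, both algorithms enter the set*
$$\Xi_\delta=\{w:\operatorname{supp}(w)=\mathfrak X^*,\ \lambda(w)\le\delta\}$$
*after finitely many iterations and never leave it. In an iteration that starts in $\Xi_\delta$, all exchanges are accepted, exactly $L$ pivots lie in $\mathfrak X^*$, and the other pivots have no effect.*

We call an iteration *final* if it starts in $\Xi_\delta$. In the theorems below, $\delta$ is sufficiently small, depending only on the problem and on $\gamma$. Let $\lambda_i$ be the loss just after the LBE of iteration $i$. The symbols $\mathbb E_i$ and $\mathbb P_i$ refer to conditioning on the run up to that moment.

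## 3 The effect of the order of exchanges

### 3.1 Rates of REX and RREX

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\eta\ge2\kappa\log_2(2K)$, and let $i$ be a final iteration of REX. Then*

*(a)* $\ \mathbb E_i\lambda_{i+1}\le\eta^{C}L^{-1/2}\lambda_i$;

*(b) if $\eta^C\le L\le\eta^{-C}K$, then*
$$\mathbb P_i\big(\lambda_{i+1}\ge\eta^{-C}L^{-1/2}\lambda_i\big)\ge1-\eta^{-1}.$$

**Theorem 2.** *In every final iteration of RREX,*
$$\mathbb E_i\lambda_{i+1}\le\exp\Big(-\frac{L}{700\kappa^4}\Big)\lambda_i .$$

Taking the smallest admissible $\eta$ and using Markov's inequality, we obtain the following comparison.

**Corollary 1.** *Consider a sequence of problems with $m\to\infty$, fixed $\gamma$, bounded $\kappa$, and $K\ge m^{1+a}$ for some $a>0$. With probability tending to one, a given final iteration increases the log-efficiency by $(\frac12+o(1))\log_{10}m$ under REX, and by at least $cm$ under RREX. Here $c>0$ does not depend on $m$.*

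The two iterations visit the same pairs. The extra permutations cost $O(1)$ operations per exchange.

The mechanism is easiest to see when $Q=I$, where an exchange averages two components of the error $w-w^*$. Ignore for a moment the position of the pivot and the two ends of the list. The pivot then carries weight along the list, and a pass convolves the error with the geometric distribution $(\frac12,\frac14,\dots)$. A randomly ordered error resembles white noise, so the first pass multiplies its squared norm by $\sum_{j\ge1}4^{-j}=\frac13$.

After reshuffling, the next pass gains the factor $\frac13$ again. Without reshuffling, it acts on an error that is already smooth along the list. The $L$ passes then amount to one convolution of width about $\sqrt L$, which removes only a factor of order $\sqrt L$. This argument is only heuristic, but Theorem 1 confirms its conclusion for general Hessians and changing pivots.

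### 3.2 Connection to existing literature on coordinate descent

1. **Cyclic and random orders.** Sun and Ye [5] showed that cyclic coordinate descent can be much slower than the randomized method, using Hessians $(1-c)I+c\mathbf 1\mathbf 1'$. Their result is cited in [1] in favor of randomization. For $Q=I$, however, eliminating the weight of the pivot turns a pass into a coordinate descent cycle with Hessian $I+\mathbf 1\mathbf 1'$. The use of pivots thus creates a matrix of this unfavorable family within REX.

2. **Random permutations.** Lee and Wright [6, 7] proved that reshuffling repairs the example of [5] and certain perturbations of it. General bounds were given by Oswald and Zhou [8], and the preprint [9] matches the worst-case order of independent sampling. Theorem 2 is a result of this known type, and we include a direct proof for completeness. The new results are Theorem 1 and the bounds for REX in Theorem 3 below.

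3. **Changing pivots.** Passes with a common pivot also appear in Cristofari's almost cyclic method [10]. The rate guarantees in [10, 11] are upper bounds on the error. In REX the pivot changes after every pass, so an iteration is a product of $L$ different operators. The set of pivots also depends on the current error.

4. **Shuffling once.** Reusing a permutation can be beneficial elsewhere, for instance for the Kaczmarz method on isotropic Gaussian data [12].

## 4 Comparisons for specific models

### 4.1 Saturated designs

If $K=m$, the vectors $u_k$ are orthonormal, so $Q=I$. This is the case, for example, in univariate polynomial regression on a grid that contains the classical optimal points. For $\gamma\ge1$ we have $L=K$, which Theorem 1(b) excludes. A separate argument covers this case.

**Theorem 3.** *There are absolute constants $c,C,m_0>0$ such that the following holds when $K=m\ge m_0$ and $\gamma\ge1$. In every final iteration,*
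$$\frac cm\,\lambda_i\le\mathbb E_i\lambda_{i+1}\le\frac{(\log m)^C}{\sqrt m}\,\lambda_i\quad\text{for REX},\qquad \mathbb E_i\lambda_{i+1}\le8\cdot3^{-m}\lambda_i\quad\text{for RREX}.$$

### 4.2 Equiangular and random models

Corollary 1 applies to the two families below. To either one we may add any number of regressors with $d_k(w^*)<m$.

**Equiangular regressors.** For every odd prime power $q$, there are $K=q^3+1$ unit vectors in dimension $m=q^2-q+1$ whose mutual inner products are $\pm1/q$ (Taylor's construction; see [13]). Their squared inner products, including the diagonal ones, sum to $K^2/m$. Hence they form a tight frame, and the uniform design is optimal. Here $Q=(1-q^{-2})I+q^{-2}\mathbf 1\mathbf 1'$, so $\kappa\to1$ and $K\sim m^{3/2}$.

**Random directions.** Let $a_1,\dots,a_K$ be independent and uniform on the unit sphere, where $m^{1+a}\le K\le c_0m^2$. Let $\Theta_{kl}=(a_k'a_l)^2$. By [14, Lemma 2.1], if $c_0$ is small, then with probability tending to one the eigenvalues of $\Theta-\mathbf 1\mathbf 1'/m$ lie in $[\frac12,\frac32]$. Since $K/m\to\infty$, the matrix $\Sigma=\frac mK\sum_ka_ka_k'$ is $I+o(1)$ in operator norm, in probability.

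Put $c_k=1/(a_k'\Sigma^{-1}a_k)=1+o(1)$ and $f(k)=\sqrt{mc_k}\,a_k$. The design $w_k=1/(Kc_k)$ has information matrix $\Sigma$ and constant variance $m$, so it is optimal. For $x\in V$, let $y_k=c_kx_k$ and $Y=\sum_ky_ka_ka_k'$. Then $\operatorname{tr}(\Sigma^{-1}Y)=0$, which gives $(\operatorname{tr}Y)^2=o(m)\operatorname{tr}Y^2$. Therefore
$$x'Qx=\operatorname{tr}\big[(\Sigma^{-1}Y)^2\big]=(1+o(1))\,y'(\Theta-\mathbf 1\mathbf 1'/m)y ,$$
and $\kappa\le3$ with probability tending to one.

### 4.3 Further remarks

**The tuning parameter.** In the setting of Theorem 1(b) with bounded $\kappa$, the number of exchanges is proportional to $L$, while the number of digits gained grows like $\log L$. Under RREX the guaranteed gain is proportional to $L$.

**Limitations.** The results are local, and we do not estimate when the final phase begins. The exponent $C$ is not optimized, so the theorems do not predict running times for small $m$. We report no numerical experiments and do not verify the assumptions for the benchmark models of [1]. The lower bounds leave open ill-conditioned problems and non-saturated problems with $K$ comparable to $L$.

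## 5 Conclusions

For the problems considered here, reusing one order of the support limits REX to a logarithmic number of digits per final iteration. Moving the permutation inside the loop over pivots removes this limit at negligible cost and preserves global convergence. It would be useful to know whether the same law holds for $A$-optimality, where the diagonal of the Hessian is no longer constant.

## Appendix A: Proofs

### A.1 Reduction to a linear process

*Proof of Lemma 1.* By [1, Theorem 1], the loss of REX tends to zero along every run. That proof uses only monotonicity, the LBE and the acceptance rule, so it also applies to RREX. The sets $\{\lambda\le\delta\}$ are invariant under exchanges and shrink to $w^*$ as $\delta\to0$.

For small $\delta$, the weights on $\mathfrak X^*$ are positive throughout such a set. The other weights are small, and the variances on $\mathfrak X^*$ exceed all other variances by a fixed margin. The optimal amount moved from $k$ to $l$ is the truncation to $[-w_l,w_k]$ of
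$$\frac{d_l-d_k}{2(d_kd_l-d_{kl}^2)},\qquad d_{kl}=f'(k)M^{-1}(w)f(l);\tag{1}$$
see [1, 2]. If only the denominator vanishes, the quotient is read as $\pm\infty$. Thus an exchange between $\mathfrak X^*$ and an outside point leaves the outside point empty. An exchange within $\mathfrak X^*$ is never nullifying.

While some outside point has positive weight, the LBE empties one such point. The remaining accepted exchanges of that iteration are then nullifying, and cannot increase the number of occupied outside points. This number therefore reaches zero and stays there. The last assertion follows from the margin between the variances. ∎

For $w=w^*+x$ with $x\in V$, we have $\lambda(w)=\frac12m^2\|x\|^2+O(|x|^3)$. For distinct $k,l\in\mathfrak X^*$, expression (1) equals
$$\frac{(Qx)_k-(Qx)_l}{2(1-Q_{kl})}+O(|x|^2).$$
To first order, the exchange is thus the $\|\cdot\|$-orthogonal projection along $e_k-e_l$. Consider any sequence of at most $K^2+1$ exchanges within $\mathfrak X^*$. As $\delta\to0$, the ratio of the losses after and before the sequence differs by $o(1)$, uniformly, from the ratio of squared norms under the corresponding projections.

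It suffices to prove the theorems for the projections, with slightly better constants. We fix $x^0\in V$ with $\|x^0\|=1$ and an **arbitrary** set $B$ of $L$ pivots. Let $x^s$ be the error after $s$ passes. Let $\hat x$ result from $x^L$ by one more exchange, whose pair may be chosen in any way. This last exchange accounts for the next LBE.

We write $X\lesssim Y$ if $X\le\eta^{C'}Y$ for an absolute constant $C'$. Since $\eta\ge4$, this notation absorbs absolute constants as well as powers of $\kappa$ and $\log K$. The entrywise product is denoted by $\circ$.

Let $\Pi=I-\mathbf 1\mathbf 1'/K$ and $H=\Pi Q\Pi+\mathbf 1\mathbf 1'/K$. The eigenvalues of $H$ lie in $[\kappa^{-1},\kappa]$, and $\|x\|^2=x'Hx$ extends our norm to $\mathbb R^K$. The exchange $(k,l)$ equalizes the components $k$ and $l$ of the gradient $Hx$. Put
$$\varepsilon_l=H_{ll}-1,\qquad\theta=L/K+L^{-1/2}.$$
If $m<8\kappa^4$, then $L\lesssim1$, so Theorem 1(a) is trivial and (b) is vacuous. We assume $m\ge8\kappa^4$ until the end of Section A.4.

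**Lemma 2.** *We have $\sum_{l\in B}\varepsilon_l^2\lesssim\theta$, and $H_{ll}-H_{jl}\ge1/(2\kappa)$ for $j\ne l$. Moreover, for every ordering of the indices and every $y$,*
$$\sum_l\max_j\Big(\sum_{i\le j}H_{li}y_i\Big)^2\le\eta^2|y|^2.\tag{2}$$

*Proof.* From $\sum_kw_k^*u_ku_k'=I/m$ we get $Qw^*=\mathbf 1/m$. Hence $w_k^*\le1/m$ and $|w^*|^2\le1/m$. Write $Q\mathbf 1/K=\bar q\mathbf 1+z$ with $z\in V$. Then $z=H(\mathbf 1/K-w^*)$, so $|z|\le\kappa/\sqrt m$. Taking the inner product with $w^*$ gives $|\bar q-1/m|=|z'w^*|\le\kappa/m$. Now
$$\varepsilon_l=1/K-\bar q-2z_l,\qquad H_{ll}-H_{jl}=\tfrac12\|e_j-e_l\|^2+z_j-z_l .$$
The first formula gives $\sum_{l\in B}\varepsilon_l^2\le8\kappa^2(L/m^2+1/m)\le8\kappa^2\theta$. The second expression is at least $1/\kappa-\kappa\sqrt{2/m}\ge1/(2\kappa)$.

For (2) we use the classical Rademacher–Menshov argument. Every initial segment is a disjoint union of dyadic intervals, with at most one from each of $d\le\log_2(2K)$ levels. Let $y_D$ be the restriction of $y$ to a dyadic interval $D$. The left side of (2) is at most $d\sum_D|Hy_D|^2\le d^2\kappa^2|y|^2$. ∎

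We also use the elementary identity
$$\mathbb E(b'x)^2=\frac{|\Pi b|^2|x|^2}{K-1},\tag{3}$$
valid for a fixed vector $b$ and a uniformly permuted $x\in V$.

### A.2 A single pass

Number the support $1,\dots,K$ in the order drawn by REX. Let $N$ and $J$ be the lower triangular parts, including the diagonals, of $H$ and $\mathbf 1\mathbf 1'$. Taking $j=l$ in (2) gives $|Ny|\lesssim|y|$. The matrix $\nabla=J^{-1}$ acts by $(\nabla y)_j=y_j-y_{j-1}$, with $y_0=0$. Define
$$G=N+J,\qquad T=I-G^{-1}H .$$
The operator $T$ depends on the order but not on the pivots. We shall compare every pass with it.

**Lemma 3.** *For all $x,r\in\mathbb R^K$ and $c\in\mathbb R$,*
$$\|Tx+G^{-1}(c\mathbf 1+r)\|^2\le\|x\|^2+c^2+|r|^2.\tag{4}$$
*Furthermore, $\|T^te_k\|^2\lesssim(t+1)^{-1/2}$ for all $k$, and $\mathbb E\|T^tx^0\|^2\lesssim(t+1)^{-1/2}$.*

*Proof.* We have $G+G'-H=\operatorname{diag}(H)+I+\mathbf 1\mathbf 1'$. With $a=G^{-1}(c\mathbf 1+r-Hx)$, this gives
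$$\|x+a\|^2-\|x\|^2\le2a'(c\mathbf 1+r)-|a|^2-(\mathbf 1'a)^2,$$
and (4) follows. Taking $c=0$ and $r=0$ shows that $T$ is a contraction and that $\sum_s|(I-T)T^sx|^2\le\|x\|^2$. The numbers $\|T^s(I-T)x\|$ are non-increasing, so $\|T^t(I-T)x\|^2\le\kappa\|x\|^2/(t+1)$. Since $\nabla=(I-T)H^{-1}(I+N\nabla)$, we obtain
$$\|T^t\nabla y\|^2\lesssim|y|^2/(t+1).$$

Let $Z=I-\nabla$ be the shift and let $p=\lceil\sqrt{t+1}\,\rceil$. Then $I=P_1+\nabla P_2$, where
$$P_1=\frac1p\sum_{i=0}^{p-1}Z^i,\qquad P_2=\sum_{i=0}^{p-1}\Big(1-\frac{i+1}p\Big)Z^i .$$
Hence $\|T^tx\|^2\lesssim|P_1x|^2+|P_2x|^2/(t+1)$. The rows and columns of $P_1$ have squared norms at most $1/p$, and those of $P_2$ at most $p$. This proves the bound for $e_k$ and, by (3), the bound for $x^0$. ∎

Consider a pass with pivot $l$ that starts from $x\in V$. Let $\alpha_j$ be the amount moved from $l$ to $j$, with $\alpha_l=0$. Write
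$$g=Hx,\quad h=He_l,\quad\varepsilon=\varepsilon_l,\quad S=J\alpha,\quad\sigma=\mathbf 1'\alpha,\quad u=h\circ\alpha-\varepsilon\alpha .$$
The pass ends at $x^+=x+\alpha-\sigma e_l$. By the Pythagorean theorem,
$$|\alpha|^2\le\kappa\big(\|x\|^2-\|x^+\|^2\big).\tag{5}$$
After step $j$, the components $j$ and $l$ of the gradient are equal, trivially so if $j=l$. That is,
$$g_j+(N\alpha)_j-h_jS_j=g_l+(J(h\circ\alpha))_j-(1+\varepsilon)S_j .$$
In vector form,
$$G\alpha=-g+g_l\mathbf 1+h\circ S+Ju.\tag{6}$$
Let $\bar\alpha=\bar\alpha(x)=Tx-x$ and $\bar\sigma=\mathbf 1'\bar\alpha$. These do not depend on $l$. From $J\bar\alpha=-g-N\bar\alpha$ we get
$$|\bar\alpha|+|J\bar\alpha|\lesssim|x|,\qquad|\nabla g|\lesssim|\bar\alpha|.\tag{7}$$
With $x$ and the order fixed, call a scalar or vector $X$ that depends on $l$ *small* if $\sum_{l\in B}|X|^2\lesssim|x|^2$.

**Lemma 4.** *(i) The quantities $\alpha-\bar\alpha$, $\sigma-\bar\sigma$, $u$ and $h\circ S$ are small.*

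*(ii) We have $x^+=Tx+G^{-1}(g_l\mathbf 1+r)+v$, where $g_l$ and $r$ are small and $v=u-\sigma e_l$. For every $B'\subseteq B$ of size $b\ge1$,*
$$\Big|\frac1b\sum_{l\in B'}v\Big|\lesssim\frac{|\bar\alpha|+|\bar\sigma|}{\sqrt b}+\frac{|x|}b .$$

*(iii) $|\sigma|\lesssim|\alpha|+|\bar\alpha(x)|+|\bar\alpha(x^+)|$.*

*Proof.* (i) We use two rules, which follow from Lemma 2 and $|He_j|\le\kappa$.

- If $y$ does not depend on $l$ and $|y|\lesssim|x|$, then $y_l$, $y_{l-1}$, $h\circ y$, $\varepsilon y$ and $|J(h\circ y)|_\infty$ are small.
- If $X$ is a small vector, then $NX$, $h\circ X$, $\varepsilon X$ and $|J(h\circ X)|_\infty$ are small.

Define the linear map
$$G_la=Na+(1+\varepsilon)Ja-J(h\circ a)-h\circ Ja .$$
Equation (6) says that $G_l\alpha=g_l\mathbf 1-g$. The matrix of $G_l$ is the lower triangular part of the Gram matrix of the vectors $e_j-e_l$ in the inner product $H$. If $a_l=0$, then
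$$2a'G_la\ge\|a-(\mathbf 1'a)e_l\|^2\ge\kappa^{-1}\big(|a|^2+(\mathbf 1'a)^2\big).$$
Consequently,
$$a_l=0,\quad G_la=c\mathbf 1+r\quad\Longrightarrow\quad|a|+|\mathbf 1'a|\lesssim|c|+|r|.\tag{8}$$

We now construct an approximation $a$ to $\alpha$. Let $\beta=\bar\alpha+\bar\alpha_l(e_{l+1}-e_l)$, with $e_{K+1}=0$. Then $\beta_l=0$ and $J\beta=J\bar\alpha-\bar\alpha_le_l$. Put $a_l=0$ and $a_j=\beta_j/(1+\varepsilon-h_j)$ for $j\ne l$.

By Lemma 2, $|a_j|\le2\kappa|\beta_j|$. Also, $a-\beta=h\circ a-\varepsilon a$. Therefore $a-\bar\alpha$ is small, and hence so is $|J(h\circ a)|_\infty$. Next,
$$(1+\varepsilon)Ja=J\bar\alpha-\bar\alpha_le_l+J(h\circ a),\qquad1+\varepsilon\ge1/\kappa .$$
Multiplying entrywise by $h$ shows that $h\circ Ja$ is small. The last coordinate shows that $\mathbf 1'a-\bar\sigma$ is small. The same identity gives
$$G_l(\alpha-a)=g_l\mathbf 1-N(a-\bar\alpha)+\bar\alpha_le_l+h\circ Ja .$$
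By (8), $\alpha-a$ and $\sigma-\mathbf 1'a$ are small. It follows that $\alpha-\bar\alpha$, $\sigma-\bar\sigma$, $u$ and $|J(h\circ\alpha)|_\infty$ are small.

Finally, (6) can be written as
$$(1+\varepsilon-h_j)S_j=(J\bar\alpha)_j+g_l-(N(\alpha-\bar\alpha))_j+(J(h\circ\alpha))_j .$$
For $j\ne l$ this gives $|S_j|\lesssim|(J\bar\alpha)_j|+X$, with a small scalar $X$ that does not depend on $j$. Since $S_l=S_{l-1}$, where $S_0=0$, the vector $h\circ S$ is small.

(ii) Substituting $Ju=Gu-Nu$ into (6) gives the decomposition, with $r=h\circ S-Nu$.

In $\sum_{l\in B'}v$, first replace $\alpha$ and $\sigma$ by $\bar\alpha$ and $\bar\sigma$. The result is
$$(H\mathbf 1_{B'})\circ\bar\alpha-\Big(\sum_{l\in B'}\varepsilon_l\Big)\bar\alpha-\bar\sigma\mathbf 1_{B'},$$
whose norm is $\lesssim\sqrt b\,(|\bar\alpha|+|\bar\sigma|)$. To the remainder, apply the Cauchy–Schwarz inequality in $l$, coordinate by coordinate. Since $\sum_{l\in B}(H_{jl}^2+\varepsilon_l^2)\lesssim1$, its squared norm is
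$$\lesssim\sum_{l\in B}\big(|\alpha-\bar\alpha|^2+|\sigma-\bar\sigma|^2\big)\lesssim|x|^2 .$$

(iii) Let $j\in\{1,\dots,K\}$ be adjacent to $l$, and let $g^+=Hx^+$. Then
$$\sigma(H_{ll}-H_{jl})=(e_l-e_j)'(H\alpha+g-g^+).$$
Apply Lemma 2 and the second bound in (7), at both $x$ and $x^+$. ∎

### A.3 The upper bound

Let $E_s=\mathbb E\|x^s\|^2$, a non-increasing sequence. For the pass from $x^s$ to $x^{s+1}$, put
$$A_s=\mathbb E\big(|\alpha|^2+\sigma^2+|h\circ S|^2+|\bar\alpha|^2+\bar\sigma^2\big).$$
Since $\|\hat x\|\le\|x^L\|$, the next lemma proves Theorem 1(a).

**Lemma 5.** *For $0\le t\le L$,*
$$\sum_{t\le s<L}A_s\lesssim E_t\lesssim(t+1)^{-1/2}.$$
*Moreover, $\sum_{s<L}\sqrt{A_s}\lesssim L^{1/4}$.*

*Proof.* Let $\mathcal F_s$ be generated by the order of the support and the first $s$ pivots. Given $\mathcal F_s$, the next pivot is uniform on $L-s$ points. A small quantity in this pass therefore has second moment $\lesssim E_s/(L-s)$. By (5) and Lemma 4(i),(iii),
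$$A_s\lesssim E_s-E_{s+2}+\frac{E_s}{L-s}\quad(s\le L-2),\qquad A_{L-1}\lesssim E_{L-1}.$$
Summation gives the first inequality, because $1+\log L\lesssim1$.

Fix an integer $0\le t_0\le L/2$ and set $\Gamma=\max_{t\le t_0}\sqrt{t+1}\,E_t$. For $1\le t\le t_0$,
$$\sum_{s<t}E_s\le2\Gamma\sqrt t,\qquad\Big(\sum_{s<t}\sqrt{A_s}\Big)^2\lesssim\Gamma\sqrt t.\tag{9}$$
For the second bound, apply the Cauchy–Schwarz inequality on each block $2^i\le s+1<2^{i+1}$. That block contributes $\lesssim\sqrt\Gamma\,2^{i/4}$ to the sum.

By Lemma 4(ii),
$$x^t=T^tx^0+Y^t+\sum_{s<t}T^{t-1-s}v_s,$$
where $Y^0=0$ and $Y^{s+1}=TY^s+G^{-1}(g_l\mathbf 1+r)$. Here $g_l$, $r$ and $v_s$ belong to the pass that starts at $x^s$. Inequality (4) gives $\mathbb E\|Y^t\|^2\lesssim L^{-1}\sum_{s<t}E_s$.

Split $v_s$ into $\mathbb E(v_s\mid\mathcal F_s)$ and a martingale difference. As $T$ is $\mathcal F_0$-measurable, the propagated differences are orthogonal. Since $v=u-\sigma e_l$ with $u$ small, Lemma 3 bounds their total second moment by
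$$\sum_{s<t}\mathbb E\|T^{t-1-s}v_s\|^2\lesssim\sum_{s<t}\Big(\frac{E_s}L+\frac{A_s}{\sqrt{t-s}}\Big).$$
By Lemma 4(ii), the conditional means contribute an $L^2$ norm
$$\lesssim\sum_{s<t}\big(\sqrt{A_s/L}+\sqrt{E_s}/L\big).$$
Combining these estimates with Lemma 3 and (9), we obtain
$$E_t\lesssim\frac1{\sqrt t}+\frac{\Gamma\sqrt t}L+\sum_{s<t}\frac{A_s}{\sqrt{t-s}} .$$

Average this inequality over the times $1,\dots,t$. By monotonicity and $\sum_sA_s\lesssim1$, we get $E_t\lesssim t^{-1/2}(1+\Gamma t/L)$. Thus
$$\Gamma\le\eta^{C_0}(1+\Gamma t_0/L)$$
for an absolute constant $C_0$. The choice $t_0=\lfloor L/(2\eta^{C_0})\rfloor$ gives $\Gamma\lesssim1$. For $t>t_0$, we have $E_t\le E_{t_0}\lesssim L^{-1/2}$. The dyadic argument used for (9) now applies up to time $L$ and gives the last assertion. ∎

### A.4 The lower bound

*Proof of Theorem 1(b).* We construct a smooth test vector that is correlated with $x^0$ and travels along the list together with the error.

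**The test vector.** Let $p=\lceil\eta^{C_1}\sqrt L\,\rceil$. The absolute constant $C_1$ is chosen below, and $C$ is chosen after it. In particular, we may assume $p\le K/8$. With indices taken modulo $K$, put
$$(\partial y)_j=y_j-y_{j-1},\qquad(Py)_j=\frac1p\sum_{i=0}^{p-1}y_{j+i}.$$
Define
$$\psi^0=\frac{P'Px^0}{|Px^0|},\qquad\psi^{s+1}=(I+H\partial)^{-1}\psi^s,$$
with $\psi^0=0$ if $Px^0=0$. Then $(x^0)'\psi^0=|Px^0|$, $|\psi^0|\le1$ and $|\partial\psi^0|\le2/p$.

Since $\partial+\partial'=\partial'\partial$ is non-negative definite, $(I+\partial H)^{-1}$ exists and is a $\|\cdot\|$-contraction. It maps $H^{-1}\psi^s$ to $H^{-1}\psi^{s+1}$ and $\partial\psi^s$ to $\partial\psi^{s+1}$. Hence
$$|\psi^s|\le\kappa,\qquad|\partial\psi^s|\le2\kappa/p.\tag{10}$$

**The initial correlation.** The matrix $P'P$ has diagonal entries $1/p$, row sums one, and all entries in $[0,1/p]$. Let $\bar c\le1/(K-1)$ be the mean of its off-diagonal entries, and let $c_{ij}=(P'P)_{ij}-\bar c$ for $i\ne j$. The $c_{ij}$ have zero row sums, and their mean square $\tau$ is at most $1/(p(K-1))$. Since $\mathbf 1'x^0=0$,
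$$|Px^0|^2=(1/p-\bar c)|x^0|^2+W,\qquad W=\sum_{i\ne j}c_{ij}x_i^0x_j^0 .$$
Take two pairs of design points at random positions. By the zero row sums, the product of their coefficients has mean
$$\tau,\qquad-\frac{\tau}{K-2},\qquad\frac{2\tau}{(K-2)(K-3)}$$
when the pairs share two points, one point, or none, respectively. Using $|x^0|_1^2\le K|x^0|^2$, we get $\mathbb EW^2=O(|x^0|^4/(pK))$. Chebyshev's inequality and $|x^0|^2\ge1/\kappa$ give
$$\mathbb P\big(|Px^0|<(2\kappa p)^{-1/2}\big)=O(p/K).\tag{11}$$

**The change in one pass.** Put $\rho=h\circ S-N\alpha$. Apply $\nabla$ to (6) and use $\nabla y=\partial y+y_Ke_1$. For some scalar $c$,
$$\alpha=\partial(\rho-g)+ce_1+u .$$
Summing the coordinates gives $c=(1+\varepsilon)\sigma-h'\alpha$. Thus $|c|$, $|\rho|$ and $|\partial g|$ are all $\lesssim|\alpha|+|\sigma|+|h\circ S|$.

Write $\psi=\psi^{s+1}$ and $\Delta_s=(x^{s+1})'\psi^{s+1}-(x^s)'\psi^s$. Then
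$$\begin{aligned}\Delta_s&=(\alpha-\sigma e_l)'\psi-g'\partial\psi\\&=\rho'\partial'\psi-(\partial g)'\partial\psi+c\psi_1+\alpha'(h\circ\psi)-\varepsilon\alpha'\psi-\sigma\psi_l .\end{aligned}$$
By (10) and $|\psi_l|\le\kappa|h\circ\psi|$,
$$|\Delta_s|\lesssim\big(|\alpha|+|\sigma|+|h\circ S|\big)\big(p^{-1}+|\psi_1|+|\varepsilon|+|h\circ\psi|\big).\tag{12}$$

**The second factor in (12).** As a function of the design points, $\psi$ depends only on their cyclic order. Given that order, the first point of the list is uniform. Hence $\mathbb E\psi_1^2\le\kappa^2/K\lesssim\theta/L$. The pivot of any fixed pass is uniform on $B$ and independent of the order of the support. Hence $\mathbb E\varepsilon^2\lesssim\theta/L$.

For the last term, let $\nu_j=\sum_{l\in B}H_{jl}^2$. Then $0\le\nu_j\le\kappa^2$ and $\sum_j\nu_j\le\kappa^2L$. Let $\nu^*$ be the largest sum of $\nu_j$ over a cyclic window of length $p$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [15, Theorem 4]. Therefore $\mathbb E\exp(\nu^*/\kappa^2)\le Ke^{2pL/K}$, and Jensen's inequality gives $\mathbb E\nu^*\lesssim1+pL/K$.

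If $D_j$ is the window that starts at $j$, then
$$\psi_j^2\le\sum_{i\in D_j}\Big(\frac2p\psi_i^2+2p(\partial\psi)_i^2\Big).$$
With (10), this yields $|\psi|_\infty^2\lesssim1/p$ and $\sum_j\nu_j\psi_j^2\lesssim\nu^*/p$. Consequently,
$$\mathbb E|h\circ\psi|^2=\frac1L\,\mathbb E\sum_j\nu_j\psi_j^2\lesssim\frac\theta L .$$

**Conclusion.** By (12), the Cauchy–Schwarz inequality and Lemma 5,
$$\sum_{s<L}\mathbb E|\Delta_s|\lesssim L^{1/4}\big(p^{-1}+\sqrt{\theta/L}\big).$$
The extra exchange changes two coordinates by $\lesssim\|x^L\|$. Thus $\mathbb E|(\hat x-x^L)'\psi^L|\lesssim L^{-1/4}p^{-1/2}$. Altogether,
$$\sqrt p\;\mathbb E\Big|\hat x'\psi^L-|Px^0|\Big|\le\eta^{C_2}\big(\eta^{-C_1/2}+\eta^{C_1/2}\sqrt\theta+L^{-1/4}\big),$$
where $C_2$ is absolute and does not depend on $C_1$.

The assumption of (b) gives $\theta\le2\eta^{-C/2}$ and $p/K\le2\eta^{C_1-C}$. Choose first $C_1$ and then $C$ so large that the right side above is at most $\eta^{-4}$ and the probability in (11) is at most $\eta^{-2}$. We have $(2\kappa)^{-1/2}\ge2/\eta$. By Markov's inequality,
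$$\hat x'\psi^L\ge\eta^{-1}p^{-1/2}$$
with probability at least $1-\eta^{-1}$. On this event, (10) gives $\|\hat x\|^2\gtrsim1/p\gtrsim L^{-1/2}$. ∎

### A.5 Reshuffled passes

*Proof of Theorem 2.* Fix $x\in V$ and a pivot $l$, and let $g=Hx$, so that $\mathbf 1'g=0$. Let $D$ be the expected decrease of $\|x\|^2$ in a pass with a fresh order. An exchange $(k,l)$ at gradient $y$ decreases the squared norm by at least $(y_k-y_l)^2/(2\kappa)$. The first exchange alone shows that $g_l^2\le2\kappa D$. The Pythagorean theorem gives $\mathbb E|\alpha|^2\le\kappa D/2$.

After $j$ steps, let $z_j$ be the displacement and $U_j$ the set of unvisited points. Put $\omega_j(y)=\min_c\sum_{k\in U_j}(y_k-c)^2$. The next step has expected decrease at least $\mathbb E\omega_j(g+Hz_j)/(2\kappa K)$. For $0\le j\le(K-1)/2$,
$$\mathbb E\omega_j(g)=\frac{K-j-1}{K-1}|g|^2\ge\frac{|g|^2}2,\qquad\omega_j(g+Hz_j)\ge\frac{\omega_j(g)}2-|Hz_j|^2 .$$
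If $\mathbb E|Hz_j|^2\le|g|^2/8$ for all these $j$, summation gives $D\ge|g|^2/(32\kappa)$.

Otherwise, take a $j$ for which this fails. From $\|x+z_j\|\le\|x\|$ we get
$$\|z_j\|^2\le-2g'z_j\le2|g||\alpha|+2\sqrt\kappa\,|g_l|\,\|z_j\| ,$$
so $\|z_j\|^2\le4|g||\alpha|+4\kappa g_l^2$. With $y=\sqrt{2\kappa^3D}/|g|$, it follows that
$$\frac18<\frac{\mathbb E|Hz_j|^2}{|g|^2}\le2y+4y^2 ,$$
and hence $y>1/18$.

In both cases, $D\ge|g|^2/(648\kappa^3)\ge\|x\|^2/(648\kappa^4)$. Apply this bound conditionally to each of the $L$ passes. ∎

### A.6 Saturated designs

*Proof of Theorem 3.* Here $H=I$, $K=L=m$, and an exchange averages two coordinates. Take $\eta=2\log_2(2m)$. The upper bound for REX is Theorem 1(a). Below, $c$ denotes positive absolute constants that may change from line to line.

**RREX.** Fix $x\in V$ and a pivot $l$. Let $y_j$ be the value at the pivot after $j$ non-trivial exchanges. The pass produces the values $y_1,\dots,y_{K-1},y_{K-1}$. Let $z$ be the centered vector of the $K-1$ coordinates other than $l$, so that $|x|^2=|z|^2+x_l^2K/(K-1)$. Direct calculation and (3) give
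$$\mathbb Ey_j=\frac{K2^{-j}-1}{K-1}\,x_l,\qquad\operatorname{Var}y_j\le\frac{|z|^2}{3(K-2)} .$$
The probability vector $\pi=(2^{-1},\dots,2^{1-K},2^{1-K})$ satisfies $|\pi-\mathbf 1/K|^2\le1/3$. The squared means thus sum to at most $K^2x_l^2/(3(K-1)^2)$. Hence
$$\mathbb E|x^+|^2\le\frac{K}{3(K-2)}|x|^2 .$$
After $K$ passes, the factor is at most $(e^2+o(1))3^{-m}$.

**REX.** Number the points in the order drawn, and write $x^L=Rx^0$. Every point is a pivot. The successive pivot positions $l_1,\dots,l_K$ therefore form a uniform permutation that is independent of the order of the support. In particular, $R$ is independent of the permuted vector $x^0$.

The entry $R_{ji}$ is the probability that a particle moves from $i$ to $j$, when each exchange that involves the particle places it at either of the two points with probability $1/2$. Let $\xi_1,\dots,\xi_K$ be independent of each other and of the pivots, with $\mathbb P(\xi_s=r)=2^{-r-1}$ for $r\ge0$. Put $X_s=i+\xi_1+\dots+\xi_s$. The particle can be coupled to follow this path whenever $X_K\le K$ and $l_s\notin[X_{s-1},X_s]$ for all $s$.

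Let $q=\lfloor\sqrt K\rfloor$. Let $I_1$ consist of the first $q$ positions and $I_2$ of the last $3q$, and take $i\in I_1$. By the central limit theorem and a union bound, with probability at least $c$ both of the following hold:

- $K-3q\le\sum_s\xi_s\le K-q$, so that $X_K\in I_2$;
- no jump and no run of zero jumps has length greater than $2\log_2K$.

For such a path, there are $(2+o(1))K$ forbidden cells $(s,j)$ with $j\in[X_{s-1},X_s]$. Each row and column contains $O(\log K)$ of them. For fixed $r$, the number of $r$-sets of forbidden cells in distinct rows and columns is therefore $(1+o(1))(2K)^r/r!$. The permutation $(l_s)$ contains each such set with probability $(1+o(1))K^{-r}$. By the Bonferroni inequalities, it avoids all forbidden cells with probability $e^{-2}+o(1)$, uniformly in the path.

Summing over $i\in I_1$ gives $\mathbb E\,\mathbf 1_{I_2}'R\mathbf 1_{I_1}\ge cq$. Since $R$ is doubly stochastic,
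$$\mathbb E|\Pi R'\mathbf 1_{I_2}|^2\ge\frac1q\big(\mathbb E\,\mathbf 1_{I_1}'\Pi R'\mathbf 1_{I_2}\big)^2\ge\frac{(cq-3)^2}{q}$$
for large $m$. By (3), $\mathbb E(\mathbf 1_{I_2}'x^L)^2\ge cm^{-1/2}$.

The extra exchange changes $\mathbf 1_{I_2}'x^L$ by at most $|x^L|_\infty$. By Lemma 5, there is an $s\in[L/2,L)$ with $A_s\lesssim m^{-3/2}$. Averaging does not increase the maximum norm, so (7) gives
$$\mathbb E|x^L|_\infty^2\le\mathbb E|x^s|_\infty^2\le2\,\mathbb E\big(|x^s|\,|\nabla x^s|\big)\lesssim\sqrt{E_sA_s}\lesssim m^{-1}.$$
This is $o(m^{-1/2})$. For large $m$ we conclude that
$$\mathbb E|\hat x|^2\ge\frac{\mathbb E(\mathbf 1_{I_2}'\hat x)^2}{3q}\ge\frac cm .\qquad∎$$
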